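# The Cost of the Other Candidates in Budgeted Multi-Attribute Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fixed pool of answers is verified with vanishing error probability, the optimal cost of certifying an answer depends on that answer alone. We ask what the other candidates add to this cost when the pool size $Q$ is large, and we determine it with the sharp leading constant. Every candidate, even a good one, acts as a decoy placed at its nearest failing score vector. Its weight is $\min\{1,1/(Q\Delta^2)\}$, where $\Delta$ is its margin above the thresholds. The cost of a certificate is the value of a convex program that separates the answer from these weighted decoys. One algorithm attains the resulting coverage, and we prove a matching converse for Gaussian scores. The pool need not be separated from the thresholds. As consequences, a cheap verifier that every candidate passes can pay the whole multiplicity correction, and a uniformly spread pool with no bad answers still requires exactly half of the Bonferroni cost.

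## 1 Introduction

Test-time scaling produces candidate answers in bulk (Brown et al., 2024), and verifiers decide which of them can be trusted (Cobbe et al., 2021). Xue et al. (2026) model the second step as a bandit problem. Each of $Q$ candidates is an arm with $M$ noisy attributes of different costs. The learner spends a budget to certify as many arms as it can, and may return a bad arm with probability at most $\delta$. For fixed $Q$ and $\delta\to0$, they show that a good arm $q$ costs $h_q\log(1/\delta)$, where $h_q$ depends only on the verifier costs and that arm's gaps. The arms on which the learner abstains play no role.

In applications, $\delta$ is often a modest constant while the pool grows. Their algorithm BMA-GAI handles the pool by a union bound calibrated to $h_q\log(Q/\delta)$, so every verifier pays for every candidate. The ratio between these two expressions is unbounded. We therefore ask: *which of the other candidates must a certificate pay for, and which verifier should pay?*

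One might expect that only bad candidates count, and that the verifier they fail must pay. Both expectations are wrong. Our contributions are as follows.

- We define a pool-dependent certification cost $H_q$. Good arms enter it with fractional weights, and verifiers can substitute for one another.
- We give an algorithm, SPOT-GAI, that attains this cost. It uses random spot checks to bound the number of bad arms in each region of score space.
- We prove a converse that matches at every confidence level for i.i.d. pools, and at fixed confidence for arbitrary pools with shuffled labels. Both bounds are non-asymptotic and uniform in $Q$ and $\delta$.
- We evaluate the cost in examples, obtaining a square-root Bonferroni law and large savings from verifier substitution.

## 2 Related Work

**Good-Arm Identification and Bandit Multiple Testing.** Kano et al. (2019) introduced good-arm identification, and Xue et al. (2026) introduced the coverage objective used here. For one attribute, Jamieson and Jain (2018) find most of the $k$ good arms under family-wise error control. Their sample complexity is $(Q-k)\Delta^{-2}+k\Delta^{-2}\log(Q-k)$ up to constants and iterated logarithms, where $\Delta$ is the smallest good-arm gap. They note that they know of no lower bound for this criterion. Katz-Samuels and Jamieson (2020) treat a prescribed number of discoveries, up to logarithmic factors. We obtain the leading constant for several attributes, in pools whose borderline arms are too numerous to classify.

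**Multiplicity in Sequential Testing.** Sharp constants are known when each stream follows one of two specified laws (Malloy and Nowak, 2014; Song and Fellouris, 2017; He and Bartroff, 2021; Dubey and Huo, 2026). The closest antecedent of our cost is the top-$k$ lower bound of Simchowitz et al. (2017) and Chen et al. (2017). With means sorted, it says that a top arm $j$ needs order $\max_{i>k}(\mu_j-\mu_i)^{-2}\log((i-k+1)/\delta)$ samples. That bound is scalar, loses constants, and counts only inferior arms. We borrow their shuffled-label model and the idea that the early samples of an inferior arm can imitate a better one.

Our algorithm also uses classical ideas. These are estimating the number of true nulls (Schweder and Spjøtvoll, 1982; Jamieson and Jain, 2018), spending part of the error on a preliminary confidence bound (Berger and Boos, 1994), and choosing experiments by their divergences (Chernoff, 1959). The spot checks are a form of zero-defect acceptance sampling. To our knowledge, the fractional weights and the resulting coverage law are new.

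## 3 Preliminaries

**Budgeted verification.** Arm $q\in[Q]$ has an unknown mean vector $\mu_q\in[0,1]^M$. Sampling its attribute $m$ costs $c_m>0$ and returns $\mu_{q,m}$ plus noise that is centered and $1$-sub-Gaussian given the past. For thresholds $\xi_m\in(0,1)$, put $\Delta_{q,m}=\mu_{q,m}-\xi_m$. The good arms form the set $\mathcal G=\{q:\min_m\Delta_{q,m}\ge0\}$.

A policy spends at most $B$ and returns a set $\widehat{\mathcal S}$. Given $\delta\in(0,1/2]$, it is *reliable* if $\mathbb P(\widehat{\mathcal S}\subseteq\mathcal G)\ge1-\delta$ on every pool. We write $\bar c=\sum_mc_m$ and $c_{\min}=\min_mc_m$. All distances are in the supremum norm.

**Shadows and weights.** Let $\mathcal Z=\{y\in[0,1]^M:y_m\le\xi_m\text{ for some }m\}$. The *margin* $\Delta_j=\max\{0,\min_m\Delta_{j,m}\}$ is the distance from $\mu_j$ to $\mathcal Z$.

The *shadow* $\lambda_j\in\mathcal Z$ of a bad arm is $\mu_j$ itself. The shadow of a good arm is $\mu_j$ with the first coordinate attaining the margin lowered to its threshold. The *weight* of arm $j$ is
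$$w_j=\min\{1,\ 1/(Q\Delta_j^2)\},$$
with $1/0=\infty$. The total weight $W=\sum_jw_j$ lies in $[1,Q]$.

The weight has a simple interpretation. A budget of roughly $Q$ can resolve about $Q\Delta^2$ arms of margin $\Delta$. Even if all of these are good, a fraction $1/(Q\Delta^2)$ of the similar-looking arms could still be bad.

**Certification cost.** For $n\in\mathbb R_+^M$, let $D_n(x,y)=\frac12\sum_mn_m(x_m-y_m)^2$. For an arm with $\Delta_q>0$, define
$$
H_q=\min\Big\{c\cdot n:\ \ n_m\ge\frac{2\log(1/\delta)}{\Delta_{q,m}^2}\ \ \forall m,\qquad \sum_{j=1}^Qw_j\,e^{-D_n(\mu_q,\lambda_j)}\le\delta\Big\}.\tag{1}
$$
Let $H_q^\circ$ be the same minimum with the right side of the last constraint replaced by $1$.

The complexity of Xue et al. is $h_q=\sum_m2c_m/\Delta_{q,m}^2$. Adding $2x/\Delta_{q,m}^2$ to each $n_m$ costs $xh_q$ and raises $D_n(\mu_q,y)$ by at least $x$ for all $y\in\mathcal Z$. Hence
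$$
h_q\log\tfrac1\delta\le H_q^\circ\le H_q\le h_q\log\tfrac W\delta,
\qquad
H_q\le H_q^\circ+h_q\log\tfrac1\delta\le2H_q^\circ.\tag{2}
$$

**Coverage benchmark.** Fix an accuracy $\varepsilon\in(0,1/2]$ and let $\mathcal G_\varepsilon=\{q:\Delta_q\ge\varepsilon\}$. Nothing is assumed about the remaining arms. For $0\le\ell\le|\mathcal G_\varepsilon|$, let $T_\ell$ be the sum of the $\ell$ smallest values of $H_q$ on $\mathcal G_\varepsilon$. Put $K(B)=\max\{\ell:T_\ell\le B\}$ and
$$L=\log(eQ/\delta),\qquad\Lambda=\log(L/\varepsilon),\qquad\mathcal E=Q\varepsilon^{-4}\Lambda .$$
The letter $C$ denotes constants that depend only on $M$ and the costs, and may change between occurrences.

## 4 Algorithm

Let $\eta=(\varepsilon^2/32)\sqrt{c_{\min}/\bar c}$. Cut the $m$th axis of $[0,1]^M$ at $\xi_m$ and at the multiples of $\eta$. The resulting closed boxes that lie in $\mathcal Z$ are the *cells* $Z_1,\dots,Z_R$. They cover $\mathcal Z$, and $R\le(3/\eta)^M$. The center $z_r$ of each cell violates some threshold strictly.

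A *sweep* of an arm samples each of its attributes once. Set
$$\beta=\log\frac{32MRQ^2}{\varepsilon\delta},\qquad p=\frac{\varepsilon^2}{32L},\qquad n_0=\Big\lceil\frac2{\eta^2}\log\frac{2M}p\Big\rceil .$$

**Algorithm 1 (SPOT-GAI).** If $B<\bar cQ(1+n_0)$, return $\varnothing$. Otherwise run the following three stages.

*(i) Spot checks.* Give each cell $r$ an allowance of $\lfloor Q/R\rfloor$ sweeps. Draw an arm uniformly from $[Q]$ and sweep it until, after $t$ sweeps, their average is more than $\sqrt{2\beta/t}$ away from $Z_r$. This draw is then *cleared*. Repeat with independent draws and fresh samples until the allowance runs out. If $k_r$ draws were cleared, set
$$\hat s_r=\beta Q/(k_r+1).$$
Note that $\hat s_r\ge1$.

*(ii) Planning.* Sweep each arm $q$ a further $n_0$ times, and call the average $x_q$. Put $g^{q,r}_m=(|x_{q,m}-z_{r,m}|-3\eta)_+$ and solve the linear program
$$
\widehat H_q=\min\Big\{c\cdot n:\ \ n_m\ge n_0\ \ \forall m,\qquad\frac12\sum_mn_m(g^{q,r}_m)^2\ge\log\frac{2R\hat s_r}\delta\ \ \forall r\Big\}.\tag{3}
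$$
An infeasible program has value $\infty$.

*(iii) Certification.* Visit the arms in increasing order of $\widehat H_q$. For arm $q$, take $\lceil n_m\rceil$ fresh samples of each attribute $m$, where $n$ solves (3). Certify $q$ if the vector of fresh averages is within $2\eta$ of $x_q$. Stop at the first infeasible or unaffordable plan, and return the certified arms.

## 5 Theoretical Guarantees

**Proposition 1 (Reliability).** *SPOT-GAI is reliable and never spends more than $B$.*

The next result shows that the algorithm pays $H_q$ for arm $q$, although it knows neither the shadows nor their weights.

**Theorem 1 (Achievable coverage).** *For every pool, every $\delta,\varepsilon\in(0,1/2]$ and every $\ell\le|\mathcal G_\varepsilon|$, if $B\ge(1+\varepsilon)T_\ell+C\mathcal E$, then SPOT-GAI satisfies*
$$\mathbb P\big(|\widehat{\mathcal S}\cap\mathcal G|\ge(1-\varepsilon)\ell\big)\ge1-\varepsilon .$$

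For fixed $\varepsilon$, the remainder is $O(\log L)$ per arm, whereas $H_q$ can be of order $L$.

A converse must hide the labels, since a policy could otherwise be designed around the positions of the good arms. We do this in two ways.

**Theorem 2 (Coverage limit).** *Let the noise be independent $\mathcal N(0,1)$, and consider any policy of budget $B$ that is reliable in this model.*

*(a) Suppose $\mu_1,\dots,\mu_Q$ are i.i.d. from an arbitrary law $\nu$, which the policy may know. Then, with probability at least $1-\delta-\varepsilon$,*
$$\sum_{q\in\widehat{\mathcal S}\cap\mathcal G_\varepsilon}H_q\le(1+\varepsilon)B+C\mathcal E .$$

*(b) Suppose an arbitrary fixed list of mean vectors, which the policy may know, is presented in uniformly random order. Then the same conclusion holds with $H_q^\circ$ in place of $H_q$.*

The term $\delta$ is necessary, because a reliable policy may return every arm with probability $\delta$. Together, the two theorems determine the optimal coverage.

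**Corollary 1 (First-order optimality).** *Fix $M$ and the costs. Let $L\to\infty$ and $B=\Omega(QL)$, and take $\varepsilon=L^{-1/5}$.*

1. *With probability $1-o(1)$, SPOT-GAI certifies at least $(1-o(1))K(B)-1$ good arms.*
2. *In the setting of Theorem 2(a), with probability at least $1-\delta-o(1)$, any reliable policy certifies at most $(1+o(1))(K(B)+1)+|\mathcal G\setminus\mathcal G_\varepsilon|$ good arms. For fixed $\delta$, this also holds in the setting of Theorem 2(b).*

For example, let $\nu$ be any fixed law that has positive mass on good arms and no mass exactly on a threshold. As $Q\to\infty$, we have $K(B)=\Theta(Q)$ and $|\mathcal G\setminus\mathcal G_\varepsilon|=o(Q)$ in probability. The two bounds then agree, however $\delta$ varies with $Q$. If instead the pool is fixed and $\delta\to0$, then (2) gives $H_q=h_q\log(1/\delta)+O(1)$, and $T_\ell$ reduces to the benchmark of Xue et al.

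By (2), the benchmarks in (a) and (b) differ by at most a factor of two. This factor does occur when $\delta$ is polynomial in $1/Q$ and the policy knows the exact list of means.

**Proposition 2 (Value of knowing the list).** *There is a sequence of Gaussian pools and levels with $Q\to\infty$, on which all good arms are identical and $H_q\sim2H_q^\circ=\Theta(L)$, with the following property. Some reliable policy of budget $(1+o(1))QH_q^\circ$ certifies $(1-o(1))Q$ good arms with probability $1-o(1)$, in every ordering of the pool.*

## 6 Examples

We evaluate (1) for fixed $\delta$ and $Q\to\infty$.

### 6.1 A verifier that no candidate fails

Take $c=(1,25)$ and $\xi=(\frac12,\frac12)$. Half of the arms have mean $(1,1)$ and half have mean $(0.6,0.4)$. Every arm passes the cheap verifier, so only the expensive one determines which arms are good.

For a good arm, the last constraint of (1) reads
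$$\tfrac Q2e^{-0.08n_1-0.18n_2}+2e^{-n_1/8}\le\delta .$$
One unit of the first exponent costs $12.5$ through the cheap verifier and about $139$ through the expensive one. Hence $H_q=12.5\log Q+O(1)$, and the minimizer has $n_2=O(1)$. The union-bound cost is $h_q\log Q=208\log Q$.

The cheap verifier distinguishes the arm from the bad arms that are present, and so it pays the whole $\log Q$ term. The saving grows without bound as $c_2$ increases.

### 6.2 A pool with no bad candidate

**Corollary 2 (Square-root Bonferroni law).** *Fix $\delta$, the thresholds and $\gamma>0$, and draw the pool i.i.d. from $\nu$. In probability, uniformly over arms of margin at least $\gamma$,*
$$\frac{H_q}{h_q\log Q}\longrightarrow\begin{cases}1&\text{if $\nu$ is uniform on }[0,1]^M,\\[2pt] 1/2&\text{if $\nu$ is uniform on }\prod_m[\xi_m,1].\end{cases}$$

Thus the union bound is first-order optimal when candidates fill the score space. If the generator is instead conditioned to produce only good answers, the cost is only halved. About $\sqrt Q$ of those answers are too close to a threshold for a reliable learner to confirm that they are good.

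## 7 Conclusion and Future Work

In a large pool, a certificate must pay for the weighted shadows of all candidates, and it may pay with whichever verifiers separate it from them most cheaply. Program (1) gives this cost to first order.

Our constants treat $M$ as fixed, and the converse assumes Gaussian noise. The remainder $\mathcal E$ pays for a pilot sample of every arm, so the results do not cover budgets too small for such a pilot. In that regime, the cost of finding promising arms would have to be combined with (1).

## Appendix A Proofs

We repeatedly use the following facts. We have $\Lambda>1$, and each of $\log(1/\eta)$, $\log R$ and $\log\beta$ is at most $C\Lambda$. Also $n_0\le C\varepsilon^{-4}\Lambda$. By (2), $H_q\le2\bar cL/\varepsilon^2$ on $\mathcal G_\varepsilon$.

### A.1 Proof of Proposition 1

Suppose an arm $q$, positive integer counts $n_m$ and a vector $v$ are chosen from the past. Let $y$ be the averages of the resulting fresh batch. Chernoff's bound gives
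$$
\mathbb P\Big(\sum_mn_mv_m(y_m-\mu_{q,m})\ge\sum_mn_mv_m^2\ \Big|\ \text{past}\Big)\le e^{-\frac12\sum_mn_mv_m^2}.\tag{4}
$$
In particular, if all $n_m\ge t$, then $\|y-\mu_q\|>x$ has probability at most $2Me^{-tx^2/2}$. For $t=n_0$ and $x=\eta$, this is at most $p$.

Let $s_r=|\{j:\mu_j\in Z_r\}|$ and $d_{j,r}=\operatorname{dist}(\mu_j,Z_r)$, and put $V_r=\sum_j\min\{1,1/(Qd_{j,r}^2)\}$.

**Lemma 1 (Spot checks).** *With probability at least $1-\delta/2$, we have $\hat s_r\ge s_r$ for all $r$. With probability at least $1-\varepsilon/4$,*
$$\hat s_r\le72\beta^2R^2V_r/\varepsilon\quad\text{for all }r.\tag{5}$$

*Proof.* Let $\mathcal A$ be the event that every average of $t$ sweeps computed in stage (i) is within $\sqrt{2\beta/t}$ of its mean. The stage makes at most $Q$ draws, each with at most $Q$ sweeps. By optional stopping of the exponential supermartingale, the deviation bound above also applies to the event that a given draw reaches sweep $t$ and deviates there. Hence $\mathbb P(\mathcal A^c)\le2MQ^2e^{-\beta}\le\varepsilon\delta/16$.

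Generate the draws $J_1,J_2,\dots$ for cell $r$ in advance. On $\mathcal A$, no arm with mean in $Z_r$ is cleared. So $\hat s_r<s_r$ forces the first $\lceil\beta Q/s_r-1\rceil$ draws to avoid these $s_r$ arms, which has probability at most $e^{1-\beta}$. Since $\varepsilon\delta/16+Re^{1-\beta}\le\delta/2$, the first claim follows.

On $\mathcal A$, clearing arm $j$ takes at most $t_j=\lfloor8\beta/d_{j,r}^2\rfloor+1\le9\beta/d_{j,r}^2$ sweeps. Thus $k_r<k$ implies $\sum_{i\le k}t_{J_i}>Q/R$, and so
$$\sum_{i\le k}\min\{1,Rt_{J_i}/Q\}\ge1.$$
The left side has expectation at most $9k\beta RV_r/Q$. Taking $k=\lfloor x\rfloor$ gives $\mathbb P(\mathcal A,\ k_r+1\le x)\le9x\beta RV_r/Q$. For $x=\varepsilon Q/(72\beta R^2V_r)$, this bound equals $\varepsilon/(8R)$. A union bound proves (5). ∎

*Proof of Proposition 1.* The first two stages cost at most $\bar cQ(1+n_0)$, and the third runs only affordable plans.

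Condition on the first two stages, and suppose that $\hat s_r\ge s_r$ for all $r$. Let $\mu_q\in Z_r$ and put $v_m=g_m^{q,r}\operatorname{sign}(x_{q,m}-\mu_{q,m})$. Whenever $v_m\ne0$, we have $|x_{q,m}-\mu_{q,m}|\ge|v_m|+2\eta$. Certification of $q$ therefore implies $v_m(y_m-\mu_{q,m})\ge v_m^2$ for all $m$.

By (3) and (4), this has probability at most $\delta/(2R\hat s_r)$. Summing over the $s_r$ arms of each cell and over the cells gives at most $\delta/2$. Lemma 1 accounts for the other $\delta/2$. ∎

### A.2 Proof of Theorem 1

The next lemma absorbs discretization errors in both the upper and the lower bound.

**Lemma 2 (Padding).** *For $n\in\mathbb R_+^M$ and $a\ge0$, there is $n'\in\mathbb R_+^M$ with $c\cdot n'\le(1+\varepsilon)c\cdot n+8\bar ca/\varepsilon^2$ such that*
$$\tfrac12\sum_mn'_mg_m^2\ge\tfrac12\sum_mn_m(g_m+7\eta)^2+a$$
*for all $g\in\mathbb R_+^M$ with $\max_mg_m\ge\varepsilon/2$.*

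*Proof.* Let $n'_m=(1+\varepsilon/2)n_m+t$, where $t=8a/\varepsilon^2+500\eta^2\varepsilon^{-3}\sum_mn_m$. The displayed inequality follows from
$$(g_m+7\eta)^2\le(1+\varepsilon/2)g_m^2+125\eta^2/\varepsilon\qquad\text{and}\qquad\tfrac t2\sum_mg_m^2\ge t\varepsilon^2/8.$$
The cost bound follows from $500\bar c\eta^2\varepsilon^{-3}\le\varepsilon c_{\min}/2$. ∎

Call arm $q$ *accurate* if $\|x_q-\mu_q\|\le\eta$.

**Lemma 3 (Cost of a plan).** *An accurate bad arm has $\widehat H_q=\infty$. If (5) holds, every accurate $q\in\mathcal G_\varepsilon$ satisfies $\widehat H_q+\bar c\le(1+\varepsilon)H_q+C\varepsilon^{-4}\Lambda$.*

*Proof.* If $q$ is accurate and $\mu_q\in Z_r$, then $g^{q,r}=0$, so (3) is infeasible.

Now let $q\in\mathcal G_\varepsilon$ be accurate, and let $n$ solve (1). Fix $r$, and write $g=g^{q,r}$ and $U=\frac12\sum_mn_m(g_m+7\eta)^2$. Accuracy gives $g_m\ge|\mu_{q,m}-z_{r,m}|-4\eta$.

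Some $m$ has $z_{r,m}\le\xi_m$. For this $m$ we get $g_m\ge\varepsilon/2$ and $g_m+7\eta\ge\Delta_{q,m}$. The first constraints of (1) then give $1\le\delta e^U$.

Let $J=\{j:d_{j,r}\le\eta\}$. For $j\in J$, we have $\|\lambda_j-\mu_j\|=\Delta_j\le d_{j,r}\le\eta$. Hence $\|\lambda_j-z_r\|\le3\eta$, and so $D_n(\mu_q,\lambda_j)\le U$. The last constraint of (1) gives $\sum_{j\in J}w_j\le\delta e^U$. Therefore
$$V_r\le\eta^{-2}+\sum_{j\in J}w_j\le(1+\eta^{-2})\,\delta e^U.$$
By (5), $\log(2R\hat s_r/\delta)\le U+C\Lambda$.

Apply Lemma 2 to $n$ with $a=C\Lambda$, and add $n_0$ to every coordinate. The resulting vector does not depend on $r$, is feasible for (3), and has the stated cost. ∎

*Proof of Theorem 1.* Let $\mathcal T\subseteq\mathcal G_\varepsilon$ be a set of $\ell$ arms attaining $T_\ell$. Each arm is inaccurate with probability at most $p$. By Lemma 1 and Markov's inequality, outside an event of probability $\varepsilon/4+2p/\varepsilon+pL\le\varepsilon/2$, the following all hold:

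- the bound (5);
- the number $\ell'$ of accurate arms in $\mathcal T$ is at least $(1-\varepsilon/2)\ell$;
- at most $Q/L$ arms are inaccurate.

Let $\mathcal U$ consist of the first $\ell'$ accurate arms in the order of stage (iii). The sum and the maximum of $\widehat H_q$ over $\mathcal U$ are no larger than over the accurate arms of $\mathcal T$. By Lemma 3, the arms in $\mathcal U$ are good, and their rounded plans cost at most $(1+\varepsilon)T_\ell+C\mathcal E$ in total.

An inaccurate arm that precedes a member of $\mathcal U$ costs at most $C\varepsilon^{-2}L+C\varepsilon^{-4}\Lambda$. All such arms together cost at most $C\mathcal E$, as do the first two stages. So the budget suffices to test every member of $\mathcal U$.

Each of these tests fails with conditional probability at most $p$. More than $\varepsilon\ell/2$ of them fail with probability at most $2p/\varepsilon\le\varepsilon/2$. Otherwise at least $(1-\varepsilon)\ell$ good arms are certified. ∎

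### A.3 Proof of Theorem 2

We may assume $B\le B_0:=2\bar cQL/\varepsilon^2$, since the sum in the theorem never exceeds $B_0$. We first turn weighted shadows into actual bad arms by a change that the policy cannot detect. We then show that most returned arms must be separated from those bad arms.

Let $N_q=(N_{q,m})_m$ be the final sample counts of arm $q$. The transcript includes the policy's randomization, and the budget bounds its length.

**An undetectable perturbation.** For a bad arm, put $\lambda_j'=\mu_j$. For a good arm, obtain $\lambda'_j$ from $\mu_j$ by setting the coordinate $m$ used in its shadow to $\xi_m(1-\eta/\sqrt Q)$. In both cases $\lambda'_j$ is a bad mean vector within $\eta$ of $\lambda_j$.

Let $r(j)$ be the first cell containing $\lambda_j'$, and put $W_r=\sum_{j:r(j)=r}w_j$. *Mark* each arm independently with probability $\kappa w_j$, where $\kappa=\varepsilon^4c_{\min}/(32\bar cL)$.

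Under $\mathbb P$, the marks are ignored. Under $\mathbb P'$, the policy runs on the pool $\mu'$ in which each marked arm $j$ has mean $\lambda'_j$. Let $\mathcal G'$ be the good set of $\mu'$. Reliability gives $\mathbb P'(\widehat{\mathcal S}\not\subseteq\mathcal G')\le\delta$.

**Lemma 4.** *The laws of (pool $\mu$, marks, transcript) under $\mathbb P$ and $\mathbb P'$ are within $\varepsilon/4$ in total variation.*

*Proof.* The vectors $\mu_j$ and $\lambda'_j$ differ in at most one coordinate, by at most $\Delta_j+Q^{-1/2}$. Moreover, $w_j(\Delta_j+Q^{-1/2})^2\le4/Q$. Under $\mathbb P$, the marks and the transcript are independent given $\mu$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E\sum_j\kappa w_jD_{N_j}(\mu_j,\lambda_j')\le\frac{2\kappa B_0}{Qc_{\min}}=\frac{\varepsilon^2}8 .$$
Pinsker's inequality completes the proof. ∎

**Evidence against a cell.** Define
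$$N_0=\Big\lceil\frac L{\eta^2}\Big\rceil,\qquad\tau=\frac{\varepsilon}{128R^2L(N_0+1)^M},\qquad b=\frac{\log(2M/\tau)}{2\eta},$$
$$\zeta=\frac\tau{M(N_0+b)},\qquad F=\Big(\frac{2(N_0+1)}\zeta\Big)^M .$$
The logarithms of $1/\kappa$, $1/\tau$ and $F$ are at most $C\Lambda$. We can therefore choose $A$, depending only on $M$ and the costs, such that
$$
e^{A\Lambda}\ge\frac{8R}{\kappa\varepsilon\tau}\qquad\text{and}\qquad e^{A\Lambda}\ge\frac{8RLF}\kappa\log\frac F\tau .\tag{6}
$$
Put $a=Mb+A\Lambda$, so that $a\le C\varepsilon^{-2}\Lambda$. Define
$$I_{q,r}=\tfrac12\sum_mN_{q,m}\big(|\mu_{q,m}-z_{r,m}|+3\eta\big)^2,\qquad X_r(x)=\big|\{q\in\widehat{\mathcal S}\cap\mathcal G_\varepsilon:I_{q,r}<x-a\}\big| .$$
These quantities always refer to the original pool $\mu$. We set $X_r(-\infty)=0$.

Consider an arm of mean $\theta$, and let $S_m(t)$ be the sum of its first $t$ centered observations of attribute $m$. Apply Ville's inequality to $\exp(\pm2\eta S_m(t)-2\eta^2t)$. With probability at least $1-\tau$, we have $|S_m(t)|\le\eta t+b$ for all $m$ and $t$.

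Let $P_y$ be the law of a sample with counts $n$ and mean $y\in[0,1]^M$, and put $d=\theta-y$. Whenever $|S_m(n_m)|\le\eta n_m+b$ for all $m$,
$$
\log\frac{dP_\theta}{dP_y}\le\sum_m|d_m|\Big(n_m\big(\tfrac12|d_m|+\eta\big)+b\Big)\le\tfrac12\sum_mn_m(|d_m|+\eta)^2+Mb.\tag{7}
$$

Now fix any pool in which arm $q$ has mean $\mu_q$. Let $P$ be the law of the transcript, and let $P_{q\to y}$ be its law when that mean is replaced by $y\in Z_r$. By (7), the log-likelihood ratio is at most $I_{q,r}+Mb$ outside an event of $P$-probability $\tau$. So for every transcript event $\mathcal A$ and every constant $x$,
$$
P(\mathcal A,\ I_{q,r}<x-a)\le\tau+e^{x-A\Lambda}P_{q\to y}(\mathcal A).\tag{8}
$$

The first consequence is a version of the necessary-evidence lemma of Xue et al.

**Lemma 5 (Evidence against the thresholds).** $\mathbb P\big(\exists r:X_r(\log\frac1\delta)>\frac Q{RL}\big)\le\varepsilon/4$.

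*Proof.* Apply (8) with $y=z_r$ and $\mathcal A=\{q\in\widehat{\mathcal S}\}$. Reliability gives $P_{q\to y}(\mathcal A)\le\delta$, so $\mathbb EX_r(\log\frac1\delta)\le2Q\tau$ by (6). Markov's inequality and a union bound give probability at most $2R^2L\tau\le\varepsilon/4$. ∎

**Lemma 6 (Evidence in an i.i.d. pool).** *In setting (a),*
$$\mathbb P'\Big(\widehat{\mathcal S}\subseteq\mathcal G',\ \exists r:X_r\big(\log\tfrac{W_r}\delta\big)>\tfrac Q{RL}\Big)\le\varepsilon/4.$$

*Proof.* Fix $r$ with $\overline W_r:=\mathbb EW_r>0$, since otherwise $W_r=0$ almost surely. The vectors $\mu'_j$ are i.i.d. The event $\mathcal B_q$ that $\mu_q'$ is bad and lies in $Z_r$ has probability at least $\kappa\overline W_r/Q$.

Let $\mathcal A_q=\{q\in\widehat{\mathcal S},\ \widehat{\mathcal S}\setminus\{q\}\subseteq\mathcal G'\}$. Given $(\mu'_j)_{j\ne q}$, this is a transcript event. If $q\in\widehat{\mathcal S}\subseteq\mathcal G'$, then $q$ is unmarked and $\mu_q'=\mu_q$.

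Apply (8), average $y$ over the law of $\mu'_q$ given $\mathcal B_q$, and then average over the pool. Independence of the arms yields
$$
\begin{aligned}
\mathbb P'(q\in\widehat{\mathcal S}\subseteq\mathcal G',\ I_{q,r}<x-a)&\le\tau+e^{x-A\Lambda}\,\mathbb P'(\mathcal A_q\mid\mathcal B_q)\\
&\le\tau+\frac{Qe^{x-A\Lambda}}{\kappa\overline W_r}\,\mathbb P'(\widehat{\mathcal S}\setminus\mathcal G'=\{q\}).
\end{aligned}
$$
The last events are disjoint as $q$ varies, so their probabilities sum to at most $\delta$. For $x_r=\log(8R\overline W_r/(\varepsilon\delta))$, condition (6) now gives
$$\mathbb E'\big[X_r(x_r)\mathbf 1\{\widehat{\mathcal S}\subseteq\mathcal G'\}\big]\le2Q\tau.$$
By Markov's inequality, $\log(W_r/\delta)>x_r$ has probability at most $\varepsilon/(8R)$. Since $X_r$ is nondecreasing, the probability in the lemma is at most $\varepsilon/8+2R^2L\tau\le\varepsilon/4$. ∎

**Lemma 7 (Evidence in a shuffled pool).** *In setting (b),*
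$$\mathbb P'\Big(\widehat{\mathcal S}\subseteq\mathcal G',\ \exists r:X_r(\log W_r)>\tfrac Q{RL}\Big)\le\varepsilon/4.$$

*Proof.* Attach the marks and pre-drawn observation sequences to the arms, and then assign the arms to positions uniformly at random.

Fix $r$ and let $x=\log W_r-a$, which is deterministic. We may assume $x>0$, since otherwise $X_r(\log W_r)=0$. Call the marked arms with $r(j)=r$ *decoys*. Their number $s$ has mean $\kappa W_r$ and variance at most that mean. By Chebyshev's inequality and (6), $s\ge\kappa W_r/2$ except with probability $4/(\kappa W_r)\le\tau$. Condition on marks for which this holds.

*Step 1: Classes.* Partition $[0,1]^M$ into at most $(2/\zeta)^M$ cubes of side at most $\zeta$, noting that $\zeta\le\eta$. A *class* consists of a cube, with center $\theta$, and a vector $n\in\{0,\dots,N_0\}^M$ such that
$$\tfrac12\sum_mn_m(|\theta_m-z_{r,m}|+2\eta)^2<x.$$
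There are at most $F$ classes. An arm counted by $X_r(\log W_r)$ has $I_{q,r}<x\le L$, so all of its counts are at most $N_0$. Its cube and its count vector therefore form a class.

*Step 2: Identically distributed prefixes.* Fix a class. The *prefix* of an arm consists of its first $n_m$ observations of each attribute $m$. Let $P_*$ be the prefix law $P_\theta$ conditioned on $|S_m(n_m)|\le\eta n_m+b$ for all $m$. The conditioning event has probability at least $1-\tau$. The two bounds in (7) give the following inequalities between measures:
$$P_y\ge(1-2\tau)P_*\quad\text{for $y$ in the cube},\qquad P_y\ge\alpha P_*\quad\text{for }y\in Z_r,\qquad\text{where }\alpha=\frac{e^{A\Lambda}}{2W_r}.$$

Using auxiliary randomness, *flag* each unmarked arm of the cube with probability $(1-2\tau)\,dP_*/dP_y$, evaluated at its prefix, where $y$ is its mean. Flag each decoy in the same way with probability $\alpha\,dP_*/dP_y$. The flags are independent, with overall probabilities $1-2\tau$ and $\alpha$ respectively. Given the flags, the prefixes of the flagged arms are i.i.d. from $P_*$.

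*Step 3: Flagged decoys cannot be avoided.* Condition on:

- the flags and the policy's randomization;
- the positions and prefixes of the unflagged arms;
- every arm's observations beyond its prefix;
- the prefix found at each remaining position.

Since the flagged prefixes are i.i.d., the assignment of flagged arms to the remaining positions is still uniform.

List those positions as follows. First come the positions at which the policy reads beyond the prefix, in the order in which it first does so. The others follow, with the returned positions last and ties broken by index. Each entry of this list is determined by the identities of the arms at earlier entries. Hence the identities along the list form a uniformly random permutation of the flagged arms.

Let $u=\lceil Q/(2RLF)\rceil$. Suppose that no decoy is returned and that at least $u$ flagged arms are returned with count vector $n$. Then the last $u$ entries of the list contain no decoy. If $k$ decoys are flagged, this has probability at most $(1-u/Q)^k$. Averaging over $k\sim\mathrm{Bin}(s,\alpha)$ and using (6), we obtain the bound
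$$(1-\alpha u/Q)^s\le\exp\Big(-\frac{\kappa e^{A\Lambda}}{8RLF}\Big)\le\frac\tau F .$$

*Step 4: Summing over classes.* For each class, count the unmarked arms of its cube that were not flagged, and add these counts. Each arm lies in one cube, so the total has expectation at most $2\tau Q(N_0+1)^M$. It exceeds $Q/(2RL)$ with probability at most $\varepsilon/(32R)$.

Suppose the total is at most $Q/(2RL)$, that $\widehat{\mathcal S}\subseteq\mathcal G'$, and that $X_r(\log W_r)>Q/(RL)$. Then all counted arms are unmarked, and more than $Q/(2RL)$ of them are flagged for their own class. So the event of Step 3 occurs for some class.

The probability for cell $r$ is therefore at most $2\tau+\varepsilon/(32R)\le\varepsilon/(4R)$. Summing over $r$ proves the lemma. ∎

*Proof of Theorem 2.* Let $\delta'=\delta$ in setting (a) and $\delta'=1$ in setting (b). Combine Lemma 6 or Lemma 7 with reliability under $\mathbb P'$, transfer the result to $\mathbb P$ by Lemma 4, and add Lemma 5. With $\mathbb P$-probability at least $1-\delta-3\varepsilon/4$, all but $2Q/L$ of the arms $q\in\widehat{\mathcal S}\cap\mathcal G_\varepsilon$ satisfy
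$$I_{q,r}+a\ge\max\{\log(1/\delta),\ \log(W_r/\delta')\}\quad\text{for all }r.\tag{9}$$
The exceptional arms contribute at most $4\bar cQ/\varepsilon^2\le C\mathcal E$ to the sum in the theorem.

For an arm satisfying (9), apply Lemma 2 to $N_q$ with $a+\log R$ in place of $a$, and call the result $n'$. Let $y\in\mathcal Z$ satisfy $\|y-z_r\|\le2\eta$, and put $g_m=|\mu_{q,m}-y_m|$. Then $\max_mg_m\ge\varepsilon$ and $|\mu_{q,m}-z_{r,m}|+3\eta\le g_m+7\eta$. Consequently
$$D_{n'}(\mu_q,y)\ge I_{q,r}+a+\log R.$$

First take $y$ to be $\mu_q$ with coordinate $m$ lowered to $\xi_m$, and take a cell containing $y$. By (9), $n'_m\Delta_{q,m}^2/2\ge\log(1/\delta)$. Next take $y=\lambda_j$ and $r=r(j)$. By (9) again,
$$\sum_jw_je^{-D_{n'}(\mu_q,\lambda_j)}\le\sum_{r:W_r>0}W_r\frac{\delta'}{RW_r}\le\delta'.$$

Thus $n'$ is feasible for $H_q$ in setting (a), and for $H_q^\circ$ in setting (b). Its cost is at most $(1+\varepsilon)c\cdot N_q+C\varepsilon^{-4}\Lambda$. Summing over $q$ and using $\sum_qc\cdot N_q\le B$ completes the proof. ∎

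### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Since $T_\ell/\ell$ is nondecreasing, $K(tB')\le t(K(B')+1)$ for all $t\ge1$ and $B'>0$. Also $\mathcal E=O(QL^{4/5}\log L)=o(B)$.

For the first claim, apply Theorem 1 with $\ell=K((B-C\mathcal E)/(1+\varepsilon))$. For the second, Theorem 2(a) gives $|\widehat{\mathcal S}\cap\mathcal G_\varepsilon|\le K((1+o(1))B)$. In setting (b), by (2), replacing $H^\circ_q$ by $H_q$ adds at most $2\bar cQ\varepsilon^{-2}\log(1/\delta)$ to the sum. This is $o(B)$ for fixed $\delta$. ∎

*Proof of Corollary 2.* Let $\sigma$ be $1$ in the first case and $1/2$ in the second. We always have $W\le Q$. In the second case the margin has a bounded density, so $\mathbb EW=O(\sqrt Q)$. The upper bounds now follow from (2).

For the lower bounds, fix $\rho>0$ and cover the threshold faces of the good region by finitely many small boxes. By binomial concentration, there is $k_\rho>0$ such that the following holds with probability $1-o(1)$: within distance $\rho$ of every point of these faces lie at least $k_\rho Q^\sigma$ arms of margin at most $Q^{-1/2}$. These arms have weight one. For large $Q$, their shadows are within $2\rho$ of that point.

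Apply this to $\mu_q$ with coordinate $m$ lowered to $\xi_m$. A minimizer $n$ of (1) then satisfies
$$\tfrac12n_m(\Delta_{q,m}+2\rho)^2+2\rho^2H_q/c_{\min}\ge\log(k_\rho Q^\sigma).$$
We have $H_q=O(\log Q)$ uniformly over margins at least $\gamma$. Letting $Q\to\infty$ and then $\rho\to0$ gives $n_m\ge(2\sigma-o(1))\log Q/\Delta_{q,m}^2$. Multiply by $c_m$ and sum over $m$. ∎

### A.5 Proof of Proposition 2

Take $M=1$, $c_1=1$, $\xi_1=\frac12$, $s=\lfloor Q^{1/6}\rfloor$ and $\delta=1/s$, with $Q$ large. The pool has one arm at each $\theta_i=\frac12-i/s^2$ for $i\in[s]$, and all other arms have mean $1$. By (1), $H_q\sim16\log s$ and $H_q^\circ\sim8\log s$.

*The policy.* Let $\rho=(\log s)^{-1/4}$. Sample each arm
$$n=\big\lceil2\log(s\log s)/(\tfrac12-\rho)^2\big\rceil\sim8\log s$$
times, and say that it *passes* if its average is at least $1-\rho$. A bad arm passes with probability at most $p_0=\delta/\log s$. An arm of mean $1$ fails with probability $o(1)$.

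Each failing arm is labelled from fresh data. First estimate its mean to within $1/8$ using $O(\log Q)$ samples, and label it *high* if the estimate exceeds $3/4$. Otherwise estimate the mean to within $1/(3s^2)$ using $O(s^4\log Q)$ samples. Give the arm label $i$ if this estimate is within $1/(3s^2)$ of $\theta_i$, and label *other* if there is no such $i$.

For the analysis, draw these estimates in advance for all arms. Choose the constants so that all of them are accurate with probability at least $1-\delta/2$.

The policy returns the passing arms if the budget suffices for the labelling, no failing arm is labelled *other*, and each label $i\in[s]$ appears on exactly one failing arm. Otherwise it returns $\varnothing$.

*Coverage.* On the stated pool, with probability $1-o(1)$, the estimates are accurate, all bad arms fail, and only $o(Q)$ good arms fail. The cost is then $Qn+o(Q\log Q)+O(s^5\log Q)=(1+o(1))QH^\circ_q$. With a budget of this size, the policy returns $(1-o(1))Q$ good arms.

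*Reliability.* On an arbitrary pool, condition on accurate estimates. Then no bad arm is labelled *high*, and every arm with a numerical label is bad. There are three cases.

- If some bad arm is labelled *other*, a nonempty output requires it to pass. This has probability at most $p_0$.
- If some label $i$ belongs to $k\ge2$ arms, a nonempty output requires $k-1$ of them to pass. This has probability at most $kp_0^{k-1}\le2p_0$.
- Otherwise a nonempty output requires every bad arm to fail, and so it contains no bad arm.

The error probability is at most $\delta/2+2p_0\le\delta$. ∎
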